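# A strongly polynomial polylogarithmic approximation for knapsack problems with non-crossing interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric quadratic knapsack problem charges a pair of items when both receive the same value. We study the general problem in which items take values in a fixed finite set, charges are incurred for violating relations from a fixed finite family $\Gamma$, and one knapsack constraint must hold. If $\Gamma$ has a majority polymorphism and a conservative Mal'tsev polymorphism, we give a deterministic, strongly polynomial algorithm with a polylogarithmic approximation ratio. The item sizes are arbitrary, and the capacity is never exceeded. For every other $\Gamma$ and every $\epsilon>0$, we show that no polynomial time algorithm achieves the ratio $2^{(\log n)^{1-\epsilon}}$, unless 3SAT on $t$ variables can be solved in time $O(2^{t^{1-\gamma}})$ for some $\gamma>0$. Under this assumption, the two results determine exactly which families admit a polylogarithmic ratio.

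*Keywords:* Combinatorial optimization; Quadratic knapsack; Constraint satisfaction; Approximation algorithm; Strongly polynomial time

## 1. Introduction

Fix a finite set $D$ and a finite family $\Gamma$ of relations on $D$. We study the following problem, denoted by KP($\Gamma$):

$$\min\quad Z(x)=\sum_{i} c_i\,[\,x_{S_i}\notin R_i\,]+\sum_{j=1}^n\mu_j(x_j), \tag{1}$$

$$\text{s.t.}\quad \sum_{j=1}^n\alpha_j(x_j)\le A, \tag{2}$$

$$x_j\in D,\quad\text{for }1\le j\le n. \tag{3}$$

Here $R_i\in\Gamma$, $S_i$ is a tuple of indices, and $[\cdot]$ is the indicator of a condition. The numbers $c_i$, $\mu_j(a)$, $\alpha_j(a)$ and $A$ are non-negative integers written in binary. We assume that the instance is feasible, which is easy to check. Constants may depend on $D$ and $\Gamma$. Up to a constant factor, (1) also covers weighted sums of functions from any fixed finite set of non-negative cost functions, by taking their zero sets as $\Gamma$.

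Let $D=\{0,1\}$ and $\Gamma=\{\ne\}$. Then (1) consists of linear terms and terms $c_{ij}[x_ix_j+(1-x_i)(1-x_j)]$. When $c_{ij}=\alpha_i\beta_j$ for $i<j$, where $\alpha_i$ is the size of item $i$, this is the symmetric quadratic knapsack problem, which Kellerer and Strusevich (2010) derived from machine scheduling.

For a larger example, let $D$ be a set of machines grouped into shops, which are grouped into sites. Two jobs may be charged for using different machines, different shops or different sites, with an arbitrary cost matrix for each of the three, while (2) limits the total processing expense. Taking $\Gamma$ to be the permutations of $D$ gives a third example, namely unique games with a budget.

Xu (2012) obtained a strongly polynomial FPTAS for the symmetric quadratic knapsack problem. His key step finds the smallest threshold for which some feasible solution pays no single term above the threshold. This bounds the optimum within a factor $O(n^2)$, and the bound does not use the product form of the coefficients. The same argument gives a polynomial ratio for KP($\Gamma$) whenever a linear function can be minimized in polynomial time subject to hard constraints from $\Gamma$. Such families were classified by Takhanov (2010). This raises two questions: which interactions permit a much smaller ratio, and what takes the place of symmetry when there are more than two values?

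Good ratios are known for cut objectives. The trees of Räcke (2008) give an $O(\log n)$ ratio for minimum bisection, and Duan (2026) applies them to cuts with quotas. Combined with an algorithm for Min UnCut, they also handle symmetric interactions on two values. In the machine example, however, each level of grouping has its own graph, and trees for the separate graphs need not combine into a tractable instance.

Other results omit the side constraint, relax it, or give a different guarantee. Gupta and Talwar (2006) obtained an $O(\log n)$ ratio for unique games without a budget. DeHaan et al. (2025) and Kozik and Živný (2026) studied constant ratios for linear objectives under hard local constraints, also without a budget. The balanced labeling algorithm of Naor and Schwartz (2005) exceeds the capacities. The method of Raghavendra and Tan (2012) for cardinality constraints has an additive error, so it gives no ratio when the optimum is small.

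The closest classification is due to Bulatov and Marx (2010). A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves each relation of $\Gamma$ when applied coordinatewise. A ternary operation $f$ is

- a *majority* operation if $f(a,a,b)=f(a,b,a)=f(b,a,a)=a$;
- a *Mal'tsev* operation if $f(a,a,b)=f(b,a,a)=b$;
- *conservative* if it always returns one of its arguments.

We call $\Gamma$ *non-crossing* if it has a majority polymorphism and a conservative Mal'tsev polymorphism. The three examples above are non-crossing. Bulatov and Marx proved that, unless P = NP, these are exactly the families for which one can decide in polynomial time whether all constraints can be satisfied with a prescribed number of variables at each value. Their algorithm does not address instances in which some constraints must be violated.

In this paper, we prove that the same condition governs the approximability of KP($\Gamma$). For every non-crossing $\Gamma$, we give a strongly polynomial algorithm that satisfies (2) exactly and has ratio $O((\log n)^{14(|D|-1)})$ (Theorem 1). To our knowledge, the best previous ratio covering this whole class is the polynomial one from the threshold argument. For every other $\Gamma$, we rule out the ratio $2^{(\log n)^{1-\epsilon}}$ (Theorem 2). This lower bound assumes the Almost-Exponential Time Hypothesis (Almost-ETH), which states that for no $\gamma>0$ can 3SAT on $t$ variables be solved in time $O(2^{t^{1-\gamma}})$. We have not tried to optimize the exponent of the logarithm.

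The algorithm rests on two ideas. First, some part of an optimal solution remains profitable after any cheap family of clusters is removed from it. This supports an induction on the number of values per variable. Second, a solution that nearly fits the knapsack can be replaced by one that is closer to fitting, without inheriting the old solution's cost. This makes the ratio independent of the item sizes.

Section 2 establishes properties of the relations. Section 3 shows how to find solutions of small cost, and Section 4 shows how to move them towards feasibility. Section 5 completes the algorithm, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Networks and their relations

In Sections 2–5, $f$ is a fixed conservative Mal'tsev operation on $D$, and $\mathcal R$ is the set of binary relations that it preserves. This set contains equality and all products $B\times B'$ of subsets of $D$. It is closed under intersection, converse and composition. By the Mal'tsev identities, each $R\in\mathcal R$ is a union of non-empty products $B_i\times B_i'$, where the $B_i$ are pairwise disjoint and so are the $B_i'$. We call these products the *blocks* of $R$.

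A *network* is a multigraph $(V,E)$ with a non-empty list $L_v\subseteq D$ at each vertex. Each edge $e=uv$ has a positive integer cost $c_e$ and a relation $R_e\in\mathcal R$ contained in $L_u\times L_v$. The relation of a loop must have the form $B\times B$, possibly with $B=\emptyset$. Whenever we shrink lists, we restrict the relations accordingly. We write $N\ge4$ for an upper bound on $|V|+c(E)$, and $\delta(S)$ for the cost of the edges with exactly one end in $S$.

An *assignment* $x$ chooses $x_v\in L_v$ for every $v$. Its cost $c(x)$ is the cost of the edges that it violates. A *partial assignment* is defined only on some $S\subseteq V$. Its cost is $\delta(S)$ plus the cost of the violated edges inside $S$.

Following Bulatov and Marx (2010), write $ab|c$ if $\mathcal R$ contains an equivalence relation on a subset of $D$ with $a,b$ in one class and $c$ in another. In particular, $aa|c$ holds whenever $a\ne c$. The next lemma is essentially their Lemmas 3.3 and 3.4.

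**Lemma 1.**

(a) *The statements $ab|c$ and $ac|b$ cannot both hold.*

(b) *Let $(a,a'),(b,b'),(c,c')\in R\in\mathcal R$, with $(a,a')$ and $(c,c')$ in different blocks. Then $ab|c$ if and only if $a'b'|c'$.*

**Proof.** If $ab|c$, then $f(b,a,c)$ is equivalent to $f(a,a,c)=c$, so it equals $c$ by conservativity. If $ac|b$, it is equivalent to $f(b,c,c)=b$, so it equals $b$. This proves (a).

For (b), the left sides of the blocks are the classes of an equivalence relation in $\mathcal R$, and so are the right sides. If $(b,b')$ is in the block of $(a,a')$, both statements hold. If it is in the block of $(c,c')$, both fail by (a). Otherwise $R$ restricts to a bijection from $\{a,b,c\}$ to $\{a',b',c'\}$, which transports a witnessing equivalence relation in either direction. □

A non-empty set $S\subseteq B$ is a *module* of $B$ if $ab|c$ for all $a,b\in S$ and $c\in B\setminus S$. Singletons are modules, and by Lemma 1(a) two modules are either disjoint or nested. Hence, if $|B|\ge2$, the maximal proper modules partition $B$. We call them the *parts* of $B$.

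**Lemma 2.** *Let $R\in\mathcal R$ have projections $B$ and $B'$ and at least two blocks. Then $R$ and its converse induce mutually inverse bijections between the parts of $B$ and the parts of $B'$.*

**Proof.** The left side of each block is a proper module of $B$, so a part $S$ is a union of left sides. Its image is therefore a proper subset of $B'$, and it is a module by Lemma 1(b). Thus the image lies in a part $S'$. By symmetry, the preimage of $S'$ lies in a part of $B$, which must be $S$. □

Put $q=|D|!$. A *restriction* is a condition of the form $x_v\in B$.

**Lemma 3.** *If a set $J$ of edges cannot be satisfied under a collection of restrictions, then it cannot be satisfied under some subcollection of at most $q$ restrictions. Such a subcollection can be found in polynomial time.*

**Proof.** Satisfiability of constraints with a common Mal'tsev polymorphism is decidable in polynomial time (Bulatov and Dalmau, 2006). We can therefore find a minimal subcollection under which $J$ is unsatisfiable. Suppose that it has $M>q$ members. Let $x^i$ satisfy $J$ and all these restrictions except the $i$th.

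Define $z_v$ as follows. Start with $I=\{1,\dots,M\}$. While $B=\{x^i_v:i\in I\}$ has at least two elements, partition $I$ according to the parts of $B$ and retain a largest class. Break ties in favor of the class with the smallest index. Let $z_v$ be the final common value. Each step decreases $|B|$ and divides $|I|$ by at most $|B|$. Thus $z_v$ occurs at least $M/q>1$ times among the $x^i_v$. Only one $x^i$ violates a given restriction, so $z$ obeys all $M$ restrictions.

Now let $e=uv\in J$, and restrict $R_e$ to the current value sets at $u$ and $v$. While this relation has at least two blocks, Lemma 2 shows that both ends retain the same indices. Once it has one block, all later choices satisfy $e$. Hence $z$ satisfies $J$, a contradiction. □

## 3. Finding solutions of small cost

The next lemma rounds edge lengths to an assignment. Its second step follows the approach used for unique games by Gupta and Talwar (2006), in which values are propagated within pieces of small radius.

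**Lemma 4.** *Given a network and rational lengths $\ell_e\ge0$, one can find in polynomial time either an unsatisfiable edge set $J$ with $\ell(J)<1$, or an assignment of cost $O(\log N)\sum_e c_e\ell_e$.*

**Proof.** We use induction on the largest list size $k$. If $k=1$, either some violated edge has length below 1, or the unique assignment has cost at most $\sum_e c_e\ell_e$. Let $k\ge2$ and put $r=1/(k(q+1)+q^2)$.

*Step 1: removing values.* For an edge $e=vu$, the *partners* of $(v,a)$ are the pairs $(u,a')$ with $(a,a')\in R_e$. We assign numbers $d(v,a)$ by the label-setting method of Knuth (1977). Once all partners of $(v,a)$ along $e$ are settled, $e$ offers $(v,a)$ the value $\ell_e+\max d(u,a')$, where an empty maximum is zero. Repeatedly settle an unsettled pair with the smallest offer. Pairs that are never settled receive $\infty$. Values are settled in non-decreasing order, so for every $e=vu$,

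$$d(v,a)\le \ell_e+\max\{d(u,a'):(a,a')\in R_e\}. \tag{4}$$

For each settled pair we maintain a *refutation*. This is a tree of copies of vertices and edges, rooted at a copy of $v$, that cannot be satisfied with value $a$ at the root. To build it, take the edge that made the accepted offer, and join the refutations of the partners at its other end. Every path from the root then has length at most $d(v,a)$.

Delete leaves as long as the tree remains a refutation. Each leaf edge acts as a restriction on its parent, so at most $q$ leaves remain, by Lemma 3. The number of edges on a path from the root is at most the number of settled pairs, so the trees have polynomial size. We thus obtain an edge set of length at most $q\,d(v,a)$ that cannot be satisfied with $x_v=a$.

For $\theta\in[0,r)$, put $L^\theta_v=\{a:d(v,a)>\theta\}$. Delete every edge whose relation, restricted to these lists, does not project onto both lists. By (4), a uniformly random $\theta$ deletes $e$ with probability at most $2k\ell_e/r$. By checking the breakpoints, choose $\theta$ so that the deleted cost is at most $(2k/r)\sum_e c_e\ell_e$. If some list is empty, go to Step 3 with $J'=\emptyset$.

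*Step 2: shortening all lists.* Remaining edges with one block are satisfied by all choices from $L^\theta$, so we ignore them. By region growing (Garg et al., 1996), we delete further edges of cost $O(r^{-1}\log N)\sum_e c_e\ell_e$, so that every remaining component has a rooted spanning tree of radius at most $r$.

Consider a component with root $w$, and a value $a\in L^\theta_w$. Let $L^a_v$ consist of the values at $v$ that are compatible with $x_w=a$ along the tree path from $w$, using the lists $L^\theta$. These sets are non-empty. We have $L^a_w=\{a\}$, and by Lemma 2 every other $L^a_v$ lies in one part of $L^\theta_v$. Hence $|L^a_v|\le k-1$.

Apply the induction hypothesis to the component, with lists $L^a$ and lengths $\ell/r$. If every component yields an assignment for some $a$, their union has the required cost.

Otherwise some component yields, for every $a$, a set $J_a$ of length less than $r$ that is unsatisfiable under $L^a$. By Lemma 3, applied with the lists $L^\theta$, at most $q$ of the restrictions $x_v\in L^a_v$ are needed. Add the tree paths to these vertices to $J_a$. The resulting set excludes $x_w=a$ under $L^\theta$. The union $J'$ of these sets over all $a$ is unsatisfiable under $L^\theta$, and $\ell(J')<k(q+1)r$.

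*Step 3: restoring the lists.* By Lemma 3, $J'$ is unsatisfiable under the original lists when at most $q$ removed pairs $(v,a)$ are forbidden. Adding the edges of their refutations gives an unsatisfiable set of length less than $k(q+1)r+q^2r=1$. □

## 4. Increasing the profit of a solution

We now give each pair $(v,a)$ a rational *profit* $g_v(a)$ of arbitrary sign. For a full or partial assignment, $g(x)$ is the sum of $g_v(x_v)$ over its domain. Constraint (2) will correspond to $g=-\alpha$. We prove the following statement by induction on $k$.

> **S($k$).** There are $\rho_k=O((\log N)^{14(k-1)})$ and a polynomial time algorithm with the following property. The input is a network with lists of size at most $k$, profits $g$, and rationals $C\ge0$ and $P$. If some assignment $x^*$ has $c(x^*)\le C$ and $g(x^*)\ge P$, the algorithm returns an assignment $z$ with $c(z)\le\rho_kC$ and $g(z)\ge P$.

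Polynomial time here means polynomial in $N$ and in the encoding length of the rational inputs. All our procedures are deterministic. We stop them at their time bounds and check their outputs, so a failure proves that the hypothesis of the call is false. To *guess* a quantity means to try all of its polynomially many possible values.

Statement S(1) holds with $\rho_1=1$. Through Lemma 10, we assume S($k$) and write $\rho=\rho_k$.

### 4.1. Windows that keep their gain

A *hierarchy* on a graph is a laminar family of non-empty node sets, called *clusters*, that contains the whole node set. Its *height* is the largest number of clusters in a chain. For a family $\mathcal Y$ of clusters, put $\delta(\mathcal Y)=\sum_{Y\in\mathcal Y}\delta(Y)$ and $S-\mathcal Y=S\setminus\bigcup\mathcal Y$. A family $\mathcal F$ *cuts out* a set $U$ if any two nodes lying in the same members of $\mathcal F$ are both inside or both outside $U$.

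**Lemma 5** (Bienkowski et al., 2003). *For a graph with $O(N)$ nodes and positive integer edge costs of total $O(N)$, one can compute in polynomial time a hierarchy of height $h=O(\log N)$ with the following property. Every node set $U$ is cut out by a family $\mathcal F$ with $\delta(\mathcal F)\le\omega\,\delta(U)$, where $1\le\omega=O(\log^4N)$.*

The cited result is stated for flows. Give the tree edge above a cluster $Y$ capacity $\delta(Y)$. Then every feasible flow between the leaves of the tree can be routed in the graph with congestion $\omega$. Lemma 5 follows by taking a maximum flow and a minimum cut in the tree between $U$ and its complement. Connected components are treated separately.

A *window* is a pair $(X,\mathcal Y)$, where $X$ is a cluster and $\mathcal Y$ is a family of disjoint clusters properly contained in $X$. The members of $\mathcal Y$ are its *holes*. When we merge families of holes, we keep only the maximal members.

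**Lemma 6.** *Consider a hierarchy of height at most $h$ on $\nu$ nodes, and a set $U$ cut out by $\mathcal F$. Let the nodes of $U$ have real gains $\gamma$ and non-negative charges $s$, with*

$$\gamma(U)\ge\Delta>0,\qquad \delta(\mathcal F)+s(U)\le B,\qquad B>0.$$

*Let $\kappa\ge1$ and $\Phi=5\kappa hB$. Then there is a window $(X,\mathcal Y)$, with $\emptyset\ne K=X-\mathcal Y\subseteq U$, for which the numbers*

$$b=\delta(\mathcal Y)+s(K)+B|K|/\nu,\qquad \bar b=b+\delta(X)$$

*satisfy $\bar b\le\Phi$ and*

$$\gamma(K-\mathcal Y')\ge \bar b\,\Delta/\Phi\quad\text{for every window }(X,\mathcal Y')\text{ with }\delta(\mathcal Y')\le\kappa b. \tag{5}$$

**Proof.** Let $h(X)$ be the height of the hierarchy inside $X$. For each window whose set $K$ is a non-empty subset of $U$, define

$$\phi=\delta(X)+(\kappa+1)\,h(X)\,b>0.$$

Take each member of $\mathcal F$, and also the whole node set, with the maximal members of $\mathcal F$ properly inside it as holes. Some of these windows partition $U$. Their values $b$ sum to at most $2B$, so their values $\phi$ sum to at most $B+2(\kappa+1)hB\le\Phi$. Among all windows with $\phi\le\Phi$, choose one that maximizes $\lambda=\gamma(K)/\phi$. By averaging, $\lambda\ge\Delta/\Phi$. Also $\bar b\le\phi\le\Phi$.

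Let $\mathcal Y'$ be as in (5). Each $Y\in\mathcal Y'$ that meets $K$ defines a window with set $K\cap Y$, whose holes are the members of $\mathcal Y$ inside $Y$. The values $b$ of these windows sum to at most that of the chosen window. Their values $\phi$ therefore sum to at most

$$\kappa b+(\kappa+1)(h(X)-1)\,b=\phi-\bar b.$$

In particular, each of them was a candidate in the maximization, so their total gain is at most $\lambda(\phi-\bar b)$. Subtracting this from $\gamma(K)=\lambda\phi$ gives (5). □

In our applications, $\delta(\mathcal Y)+s(K)$ is an integer bounded by $O(N)$. We can therefore guess $X$ and $b$. The algorithm never learns $\mathcal Y$ or $K$.

### 4.2. Profitable partial assignments

**Lemma 7.** *There is $\sigma=O(\rho\log^7N)$ with the following property. Suppose that all lists have size at most $k$, and that some partial assignment $x^*$ has $c(x^*)\le C$ and $g(x^*)\ge\Delta$, where $C,\Delta>0$ are given. Then one can find in polynomial time a partial assignment $z$ and a number $\beta$ with*

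$$C/N\le\beta\le\sigma C,\qquad c(z)\le\beta,\qquad g(z)\ge\beta\Delta/(\sigma C).$$

**Proof.** Let $U_0$ be the domain of $x^*$, and give $v\in U_0$ the gain $\gamma_v=g_v(x^*_v)$. Apply Lemma 5 to the network, and discard all clusters $Y$ with $\delta(Y)>\omega C$. The set $U_0$ is still cut out by a family $\mathcal F$ with $\delta(\mathcal F)\le\omega C$.

*Bounding the gains.* Let $Y_0$ maximize $|\gamma(U_0\cap Y)|$ over all clusters, and call the maximum $\Lambda$. Then $\Lambda\ge\Delta$. Increasing $\Delta$ only strengthens the conclusion, so after guessing a number of doublings we may assume that $\Delta\le\Lambda<2\Delta$.

Put $U=U_0\cap Y_0$ if this set has positive gain, and $U=U_0\setminus Y_0$ otherwise. Then $\gamma(U)\ge\Delta$, and $|\gamma(U\cap Y)|\le4\Delta$ for all clusters $Y$. Consequently,

$$\gamma(S)\ge-8N\Delta\quad\text{whenever }S\subseteq U\text{ is a cluster minus disjoint subclusters}. \tag{6}$$

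Let $s_v$ be the cost of the edges at $v$ that lie inside $U_0$ and are violated by $x^*$. Since $\mathcal F\cup\{Y_0\}$ cuts out $U$, Lemma 6 applies with $B=4\omega C$. We take $\kappa$ to be a sufficiently large constant times $\log N$. Guess $X$ and $b$, and put

$$P=\bar b\Delta/\Phi,\qquad \sigma=2\kappa(\rho+1)\Phi/C.$$

Note that $P\ge\Delta/(5\kappa hN)$ and $P\le\Delta$.

We use two operations on a partial assignment $z$ with domain inside $X$.

- To *trim* $z$, remove holes $\mathcal Y''$ with $\delta(\mathcal Y'')\le b$ so as to maximize the remaining profit. This is a knapsack problem on a tree with polynomially bounded integer costs, and dynamic programming solves it. Since $\mathcal Y$ is a candidate, the trimmed profit is at least the profit of $z$ on $K$.
- In the analysis only, we *overwrite* $z$ by $x^*$ on $K$. An edge violated afterwards is violated by $x^*$ inside $K$, or leaves a member of $\mathcal Y$, or lies inside one member of $\mathcal Y$ and is violated by $z$. Edges of the first two kinds cost at most $b$ in total.

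The algorithm maintains holes $\mathcal Y'$, initially none, and the set $W=X-\mathcal Y'$.

*Phase 1: an assignment whose loss is polynomially bounded.* Let $n(Y)$ be the number of clusters contained in $Y$, including $Y$. We process the clusters inside $X$ by depth, ending with $X$ at depth zero. For each cluster $Y$ at the current depth $d$, we seek an assignment $z^Y$ on $Y\cap W$ with

$$g(z^Y)\ge-9N\Delta\,n(Y). \tag{7}$$

Take the network induced on $Y\cap W$, and delete the edges violated by the assignments of the children of $Y$. Find the least integer budget $j_Y\le\min\{b,N\}$ for which S($k$) succeeds with target (7). Put $j_Y=\infty$ if there is none.

By dynamic programming, choose holes of depth at most $d$ and total boundary cost at most $b$, so as to minimize the sum of $j_Y$ over the clusters $Y$ that they do not cover. Merge these holes into $\mathcal Y'$. Covered clusters receive the empty assignment, and the others keep the assignments found.

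Finally, test each $z^Y$ by trimming a copy of it. If a trimmed profit is at least $\Delta$, return that copy with $\beta=\sigma C$.

We claim that the minimized sum is at most $b$. Consider the members of $\mathcal Y$ of depth at most $d$, and let $Y$ be a cluster of depth $d$ that they do not cover. Every vertex of $Y\setminus K$ lies in a child of $Y$. So $x^*$ on $K$, together with the children's assignments outside $K$, defines an assignment on $Y\cap W$.

Its part on $K$ has profit at least $-8N\Delta$, by (6). The assignment of a child $Y'$ has profit less than $\Delta$ on $K$, since we did not stop earlier. Its profit outside $K$ is therefore at least $-9N\Delta\,n(Y')-\Delta$. There are at most $N$ children, so the combined assignment satisfies (7). By the observation on overwriting, the costs of these combined assignments in the reduced networks sum to at most $b$. This proves the claim.

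Each depth thus adds violated edges of cost at most $\rho b$, and holes of cost at most $b$. An assignment returned early has cost at most $h\rho b+\omega C+(h+1)b\le\sigma C$, as required. Otherwise we end with an assignment $z=z^X$ on $W$ such that $g(z)\ge-18N^2\Delta$.

*Phase 2: closing the gap.* While $g(z)<P/2$, put $G=P-g(z)$ and perform the following round.

If trimming gives profit at least $P-G/2$, accept the trimmed assignment and merge its holes into $\mathcal Y'$.

Otherwise $z$ has profit less than $g(z)+G/2$ on $W\cap K$, so it has profit greater than $-G/2$ on $W\setminus K$. As long as $\delta(\mathcal Y')\le\kappa b$, inequality (5) shows that $x^*$ has profit at least $P$ on $W\cap K$. Overwriting therefore gives profit greater than $P-G/2$, with newly violated edges of cost at most $b$. Apply S($k$) to the network induced on $W$, without the edges violated by $z$, using budget $b$ and target $P-G/2$. Replace $z$ by the result.

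Each round at least halves $G$, so there are $t=O(\log(\kappa N))$ rounds. Our choice of $\kappa$ ensures $h+t+1\le\kappa$, and hence $\delta(\mathcal Y')\le\kappa b$ throughout. At the end,

$$c(z)\le\kappa\rho b+\delta(X)+\kappa b\le\beta:=\kappa(\rho+1)\bar b,\qquad g(z)\ge P/2=\beta\Delta/(\sigma C).$$

The bounds on $\beta$ follow from $B/N\le\bar b\le\Phi$. □

### 4.3. Moves with one more value per list

A move away from an assignment $y$ uses only values different from those of $y$. The next lemma turns this into an instance of Lemma 7. The difficulty is that, at the same edge, some new values force the other end to move while others do not.

**Lemma 8.** *There is $\sigma'=O(\rho\log^{12}N)$ with the following property. Suppose that all lists have size at most $k+1$, and that an assignment $y$ of cost zero is given. Suppose also that some assignment $x^*$ has $c(x^*)\le C$ and $g(x^*)-g(y)\ge\Delta$, where $C,\Delta>0$ are given. Then one can find in polynomial time an assignment $z$ and a number $\beta$ with*

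$$C/N^2\le\beta\le\sigma'C,\qquad c(z)\le\beta,\qquad g(z)-g(y)\ge\beta\Delta/(\sigma'C).$$

**Proof.** Shift the profits so that $g_v(y_v)=0$. The *home block* of $e=uv$ is the block containing $(y_u,y_v)$. Form a graph $H$ with nodes $(v,a)$, for $a\in L_v\setminus\{y_v\}$. For each pair $(a,a')\in R_e$ outside the home block, join $(u,a)$ to $(v,a')$ by a *link* of cost $c_e$. In this proof, $\delta$ refers to $H$.

Put

$$U=\{(v,a): a\,x^*_v\,|\,y_v\}.$$

By Lemma 1(b), no link of an edge satisfied by $x^*$ leaves $U$. Hence $\delta(U)\le|D|^2C$.

The set $U$ contains $(v,x^*_v)$ whenever $x^*_v\ne y_v$. Give these nodes the gains $g_v(x^*_v)$, and all other nodes gain zero. Charge each $(v,a)\in U$ the cost of the edges at $v$ that $x^*$ violates. Apply Lemmas 5 and 6 with $B=3\omega|D|^2C$ and $\kappa=3$, and guess $X$ and $b$.

*Removing conflicts.* A *conflict* of $e$ is a pair of nodes $(v,a),(v,a')$, where $v$ is an end of $e$, the value $a$ belongs to the home block, and $a'$ belongs to another block.

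If both nodes lie in $U$, then $x^*$ violates $e$. Indeed, otherwise $x^*_v$ belongs to some block. If this is the home block, then $x^*_vy_v|a'$, which contradicts $a'x^*_v|y_v$. If it is another block, then $ay_v|x^*_v$, which contradicts $ax^*_v|y_v$.

Introduce variables $\ell_e\ge0$, and variables $\lambda_Y\ge0$ for the clusters $Y\subsetneq X$. Write $\lambda(p)=\sum_{Y\ni p}\lambda_Y$. Minimize $\sum_Y\delta(Y)\lambda_Y+\sum_ec_e\ell_e$ subject to

$$\lambda(p)+\lambda(p')+\ell_e\ge1\quad\text{for every conflict }p,p'\in X\text{ of }e.$$

The holes $\mathcal Y$ and the edges counted in $s(K)$ give a feasible solution. Thus the optimum is at most $b$.

For $\theta\in(0,1/3]$, take the maximal clusters $Y$ with $\sum_{Y\subseteq Y'\subsetneq X}\lambda_{Y'}\ge\theta$. A uniformly random $\theta$ selects $Y$ with probability at most $3\lambda_Y$. Hence some $\theta$ gives holes $\mathcal Y'$ with $\delta(\mathcal Y')\le3b$. Every node $p$ of $W=X-\mathcal Y'$ has $\lambda(p)<1/3$.

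Let $F$ consist of the edges with $\ell_e\ge1/3$ and the edges having a link that leaves $W$. Then $c(F)\le6b+\delta(X)\le6\bar b$, and no edge outside $F$ has a conflict inside $W$.

*A network with shorter lists.* Define a new network on the vertices $v$ for which $L'_v=\{a:(v,a)\in W\}$ is non-empty. These lists have size at most $k$. Treat each old edge $e$ as follows.

1. If $e\in F$, put an always violated loop of cost $c_e$ at each end that is present.
2. If $e\notin F$ has a link inside $W$, keep $e$.
3. Otherwise, put a loop of cost $c_e$ at each end that is present, allowing exactly the values in the home block.

Let $c'$ denote cost in this network, whose size is at most $2N$. Extending a partial assignment $z'$ of it by $y$ gives an assignment $z$ with $c(z)\le c'(z')$ and $g(z)=g(z')$.

Let $x'$ be the restriction of $x^*$ to $\{v:(v,x^*_v)\in K\cap W\}$. By (5), $g(x')\ge\bar b\Delta/\Phi$. We claim that $c'(x')\le13\bar b$.

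Edges of type 1 contribute at most $12\bar b$. Other edges violated by $x^*$ contribute at most $s(K)$. It remains to consider an edge $e=uv\notin F$ satisfied by $x^*$, with $u$ in the domain of $x'$.

If $e$ has type 3, then $x^*_u$ is in the home block. Otherwise a link of $e$ would have one end, and hence both ends, in $W$. The loop at $u$ is therefore satisfied.

If $e$ has type 2, then $x^*_u$ is outside the home block, because $e$ has no conflict in $W$. So $(u,x^*_u)$ and $(v,x^*_v)$ are linked, and both lie in $W$. Either $v$ is in the domain of $x'$ and $e$ costs nothing, or this link leaves $K$. Links leaving $K$ cost at most $\delta(X)+\delta(\mathcal Y)$. This proves the claim.

Apply Lemma 7 to the new network, with budget $13\bar b$ and profit $\bar b\Delta/\Phi$, and extend its output by $y$. We obtain $c(z)\le\beta\le13\sigma\Phi$ and $g(z)\ge\beta\Delta/(13\sigma\Phi)$. Moreover, $\beta\ge13\bar b/(2N)\ge C/N^2$. Take $\sigma'=13\sigma\Phi/C$. □

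The *deficit* of an assignment $x$ is $P-g(x)$.

**Lemma 9.** *Under the hypothesis of S($k+1$), let $C>0$, let $y$ be an assignment with deficit $G>0$, and let $0<\eta<1$. In time polynomial in the input and $\log(1/\eta)$, one can find an assignment with deficit at most $\eta G$ and cost at most $c(y)+\sigma'C(1+\ln(1/\eta))$.*

**Proof.** Delete the edges violated by the current assignment, and apply Lemma 8 with $\Delta$ equal to the current deficit. Repeat until the deficit is at most $\eta G$. A step adds at most $\beta$ to the cost and multiplies the deficit by at most $\exp(-\beta/(\sigma'C))$. The values $\beta$ before the last step therefore sum to at most $\sigma'C\ln(1/\eta)$. Both claims follow from $C/N^2\le\beta\le\sigma'C$. □

## 5. The strongly polynomial algorithm

Lemma 9 alone would give a ratio that grows with the encoding length of the profits. To avoid this, we use its outputs only to test a newly rounded assignment. The search for that assignment follows the round-or-cut method of Carr et al. (2000).

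**Lemma 10.** *S($k$) implies S($k+1$).*

**Proof.** Costs are integers, so the case $C=0$ follows from the case $C=1/(2\rho_{k+1})$. Assume that $C>0$, and scale $g$ and $P$ to integers.

Consider the system

$$0\le\ell_e\le1,\qquad \sum_ec_e\ell_e\le C,\qquad p_v(a)\ge0,\qquad\sum_{a\in L_v}p_v(a)=1. \tag{8}$$

The assignment $x^*$ gives a solution, in which $\ell$ indicates its violated edges and $p$ indicates its values. Call an inequality *valid* if this solution satisfies it.

*Rounding a point.* Let $(\ell,p)$ satisfy (8). Put $\xi=1/(2q)$, and apply Lemma 4 with lengths $2\ell$ and the non-empty lists $\{a:p_v(a)\ge\xi\}$.

Suppose that it returns an edge set $J$. By Lemma 3, we find at most $q$ discarded pairs $(v_i,a_i)$ such that every assignment satisfying $J$ uses one of them. Then

$$\ell(J)+\sum_ip_{v_i}(a_i)\ge1 \tag{9}$$

is valid, and the current point violates it. Otherwise we obtain an assignment $y'$ with

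$$c(y')=O(C\log N),\qquad p_v(y'_v)\ge\xi\quad\text{for all }v. \tag{10}$$

If every query of the ellipsoid method is answered by a violated inequality of polynomial encoding length, then after polynomially many queries the collected inequalities have no common solution (Grötschel et al., 1988, Chapter 6). This cannot happen with valid inequalities. Using (8) and (9), we thus find an initial assignment $y$ of cost $O(C\log N)$.

Suppose that $y$ has deficit $G>0$. We show how either to finish, or to replace $y$ by an assignment that satisfies the cost bound in (10) and has deficit at most $G/2$. Deficits are integers, so polynomially many replacements suffice. We run the ellipsoid method again, and test each rounded assignment $y'$ as follows.

*Testing a rounded assignment.* Put $\varepsilon=G/(2N^2)$ and $V'=V$. While $V'$ is non-empty, define

$$g'(x)=g(x)+\varepsilon\,|\{v\in V':x_v=y'_v\}|,\qquad P'=P+\varepsilon\xi|V'|.$$

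The deficit of $y$ with respect to $g'$ and $P'$ lies in $(0,2G]$. Apply Lemma 9 from $y$, with $\eta=\xi/(8N^2)$.

If this call fails, then $g'(x^*)<P'$, so $x^*$ agrees with $y'$ on fewer than $\xi|V'|$ vertices of $V'$. Thus

$$\sum_{v\in V'}p_v(y'_v)\le\lceil\xi|V'|\rceil-1$$

is valid. By (10), the current point violates it, and we pass it to the ellipsoid method.

If the call succeeds, it gives an assignment $x$ of cost $O(\sigma'C\log N)$ with $g'(x)\ge P+\varepsilon\xi|V'|/2$. If $g(x)\ge P$, we finish. Otherwise $x$ has deficit at most $\varepsilon N$ with respect to $g$ and $P$, and it agrees with $y'$ on at least $\xi|V'|/2$ vertices of $V'$. Remove these vertices from $V'$ and continue.

Unless we finish, some query therefore yields assignments $x^1,\dots,x^t$, with $t\le N$ and $t=O(\log N)$. Each has deficit at most $\varepsilon N$, and at every vertex one of them agrees with $y'$.

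*Recombining.* Put $u^1=x^1$. For $j=2,\dots,t$, let

$$S_j=\{v: x^j_v\,y'_v\,|\,u^{j-1}_v\}.$$

Let $u^j$ equal $x^j$ on $S_j$ and $u^{j-1}$ elsewhere. Let $\bar u^j$ make the opposite choices. Then

$$g(u^j)+g(\bar u^j)=g(u^{j-1})+g(x^j). \tag{11}$$

Consider an edge satisfied by $u^{j-1}$, $x^j$ and $y'$. If $u^{j-1}$ and $x^j$ use the same block, every mixture of them satisfies the edge. Otherwise Lemma 1(b) puts both ends or neither end in $S_j$. In both cases $u^j$ and $\bar u^j$ satisfy the edge. By induction, all these assignments violate only edges violated by $y'$ or by some $x^i$. Their costs are therefore $O(\sigma'C\log^2N)=O(\rho C\log^{14}N)$.

If $u^{j-1}_v=y'_v$, then $v\notin S_j$. If $x^j_v=y'_v\ne u^{j-1}_v$, then $v\in S_j$. Hence $u^j$ agrees with $y'$ wherever $u^{j-1}$ or $x^j$ does, and so $u^t=y'$.

If some $\bar u^j$ has profit at least $P$, we finish with it. Otherwise (11) shows that the deficit of $u^j$ is at most the sum of the deficits of $u^{j-1}$ and $x^j$. The deficit of $y'$ is then at most $t\varepsilon N\le G/2$, as required. □

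The induction has at most $|D|$ levels. Each level makes polynomially many calls to the previous one, on inputs of polynomial size. Hence S($|D|$) holds.

**Theorem 1.** *For every fixed non-crossing family $\Gamma$ on $D$, there is a deterministic, strongly polynomial algorithm that returns a feasible solution of KP($\Gamma$) whose value is at most $O((\log n)^{14(|D|-1)})$ times the optimum.*

**Proof.** We convert the instance to a network, and then reduce its numbers.

A relation of arity at least two with a majority polymorphism is the conjunction of its binary projections (Baker and Pixley, 1975). These projections belong to $\mathcal R$. Replace each constraint of cost $c_i$ by one edge of cost $c_i$ for each projection. Unary constraints and projections on a repeated variable become loops. A linear cost $\mu_j(a)$ becomes a loop that forbids $a$. Omit edges of cost zero.

If $r$ bounds the arities in $\Gamma$, then $Z(x)\le c(x)\le r^2Z(x)$. After identical edges are merged, their number $m$ is polynomial in $n$.

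Given $w\in\mathbb Q^d$ and a positive integer $M$, the strongly polynomial algorithm of Frank and Tardos (1987) computes an integer vector $\bar w$ of encoding length polynomial in $d$ and $\log M$. It satisfies $\operatorname{sign}(w\cdot u)=\operatorname{sign}(\bar w\cdot u)$ for all integer vectors $u$ with $\|u\|_1<M$. Apply it to $(\alpha,A)$ with $M=n+2$. This preserves the feasible set and leaves sizes with $n^{O(1)}$ bits. Put $g=-\alpha$ and $P=-A$.

Let $x^*$ be optimal. As in Xu (2012), the largest term paid sets the scale of the costs. Guess the largest cost $\lambda$ of an edge violated by $x^*$, with $\lambda=0$ if there is none. Define

$$\hat c_e=\lceil mc_e/\lambda\rceil\ \text{ if }c_e\le\lambda,\qquad \hat c_e=Q\ \text{ otherwise}.$$

Since $\rho=\rho_{|D|}$ is polylogarithmic in the network size, we can choose $Q=n^{O(1)}$ with $Q>\rho m^2$. The rounded values lie in $\{1,\dots,m\}$ and can be computed by comparisons.

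Guess $C=\hat c(x^*)\le m^2$ and apply S($|D|$). Its output $z$ satisfies (2), and it violates no edge of cost $Q$. If $\lambda=0$, then $Z(z)=0$. Otherwise

$$Z(z)\le\frac{\lambda}{m}\hat c(z)\le\rho\,\frac{\lambda}{m}\hat c(x^*)\le\rho\,(c(x^*)+\lambda)\le2r^2\rho\,Z(x^*).$$

We return the best feasible solution over all guesses. After the preprocessing, $N=n^{O(1)}$ and all numbers have $n^{O(1)}$ bits. The algorithm is therefore strongly polynomial. □

## 6. Hardness for all other families

We use two known results. A relation is *definable* from a family if it can be expressed from its relations by conjunction, equality and existential quantification. Bulatov and Marx (2010, Section 3) proved that a family is non-crossing if and only if the following three conditions hold.

1. Every definable binary relation is *rectangular*: if it contains $(a,c),(a,d),(b,d)$, then it contains $(b,c)$.
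2. No two definable equivalence relations on the same set have classes that intersect without being nested.
3. Every definable relation of arity at least two is the conjunction of its binary projections.

Manurangsi (2026, Theorem 1) proved the following under Almost-ETH. For every $\epsilon\in(0,1)$, no polynomial time algorithm, given a graph on $\nu$ vertices and an integer $k$, can distinguish the case that it has a $k$-clique from the case that every $k$ vertices span at most $2^{-(\log\nu)^{1-\epsilon}}\binom k2$ edges.

**Theorem 2.** *Assume Almost-ETH. If $\Gamma$ is not non-crossing, then for every $\epsilon>0$ problem KP($\Gamma$) has no polynomial time algorithm with ratio $2^{(\log n)^{1-\epsilon}}$. This holds even when all sizes are 0 or 1.*

**Proof.** We may assume $\epsilon<1$. Add all unary relations to $\Gamma$. The enlarged family is not non-crossing, so one of the three conditions fails.

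A definable relation can be enforced in KP($\Gamma$) by giving large costs to the constraints of its definition. Linear costs enforce the unary relations, and auxiliary variables have size zero. Neither of the two relations enforced below has two coordinates that are always equal. Equalities can therefore be eliminated from their definitions by substitution.

*Case 1: some definable binary relation is not rectangular.* Restricting it to two values in each coordinate gives

$$R=(\{a_0,a_1\}\times\{b_0,b_1\})\setminus\{(a_1,b_0)\}.$$

Take a graph on $\nu$ vertices with edge set $E$, and $k\ge2$ with $|E|\ge\binom k2$. Introduce a variable with values $\{a_0,a_1\}$ for each edge, and one with values $\{b_0,b_1\}$ for each vertex. Enforce $R$ on every incident edge–vertex pair, using the cost $\nu^2+1$.

A vertex costs 1 if it takes $b_1$. An edge has size 1 if it takes $a_0$. All other sizes are zero, and $A=|E|-\binom k2$. Thus a feasible solution that respects $R$ pays for a vertex set spanning at least $\binom k2$ edges.

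Suppose that the ratio $\rho=2^{(\log n)^{1-\epsilon}}$ is achievable. Since $n=O(\nu^2)$, for large $\nu$ we have $\rho\le\nu$ and $2\rho^2<2^{(\log\nu)^{1-\epsilon/2}}$. If the graph has a $k$-clique, the algorithm returns a value at most $\rho k$. Conversely, such a value gives at most $\rho k$ vertices spanning at least $\binom k2$ edges. By averaging, some $k$ of them span at least $\binom k2/(2\rho^2)$ edges. This contradicts Manurangsi's theorem with parameter $\epsilon/2$.

*Case 2: all definable binary relations are rectangular.* We first show that condition 2 holds. Otherwise there are definable equivalence relations that restrict to the partitions $\{a,b\},\{c\}$ and $\{a\},\{b,c\}$ of three values. Their composition contains $(a,a),(a,c),(c,c)$ but not $(c,a)$, so it is not rectangular.

Hence condition 3 fails. Take a definable relation and a tuple outside it, all of whose binary projections are allowed. Project to a minimal set of coordinates on which the tuple is still excluded. Fix all but three of these coordinates to the entries of the tuple, and project them away.

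By minimality, we can restrict each remaining coordinate to two values, named 0 and 1, so that the resulting relation $T$ contains $100$, $010$ and $001$ but not $000$. If $T$ contained $110$, fixing the last coordinate to 0 would give a non-rectangular relation. The same argument excludes $101$ and $011$. If $T$ omitted $111$, its projection on the first two coordinates would not be rectangular. Thus $T$ is the equation $x+y+z=1$ over GF(2).

Fixing one coordinate of $T$ to 1 identifies the value sets of the other two. With constants and auxiliary variables, we can therefore express any linear system over GF(2). Give size 1 to the value 1 of each original variable. The optimum is zero exactly when the system has a solution with at most $A$ ones, which is NP-complete to decide (Berlekamp et al., 1978). In this case no finite ratio is achievable unless P = NP, and Almost-ETH excludes that. □

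## 7. Conclusion

For every non-crossing family of interactions, we have obtained a polylogarithmic ratio under one knapsack constraint, in strongly polynomial time and without exceeding the capacity. Under Almost-ETH, no other finite family admits such a ratio in polynomial time.

The boundary differs from that of the threshold argument. For Boolean implications, the threshold subproblem is a minimum cut problem, so a polynomial ratio is available. Theorem 2 nevertheless excludes a polylogarithmic one.

Our exponent grows with $|D|$, and we do not know whether $O(\log n)$ is achievable for all non-crossing families. The proof also relies on there being a single inequality, since it stops whenever the profit exceeds its target. It does not cover several knapsack constraints or prescribed cardinalities.
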